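# FUSED LASSO WITH A NON-CONVEX TOTAL VARIATION PENALTY: EXACT SOLUTIONS WITHOUT ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Total variation (TV) denoising has fast exact algorithms, but it flattens peaks. Non-convex versions of TV reduce this bias and have been minimized by iteration. We show that every scalar penalty, convex or not, has a TV counterpart whose denoising problem can be solved globally in $O(N\log N)$ operations. The proof rests on an analogue of von Neumann's trace inequality, and we determine the polyhedral penalties to which the method extends. In particular, Moreau-enhanced TV denoising is exactly a linear combination of two ordinary TV filters. We then solve the fused lasso with both of its penalties non-convex by a three step procedure, and prove that denoising followed by thresholding cannot do this. A risk bound quantifies the bias that is removed.

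***Index Terms***— Fused lasso, non-convex total variation, finite algorithms, trace inequality, thresholding.

## 1. INTRODUCTION

Let $y\in\mathbb R^N$ be a noisy record of a sparse signal with few jumps. Consider the estimate

$$\hat x=\operatorname*{argmin}_x\ \tfrac12\|y-x\|^2+\lambda\,\mathrm{TV}(x)+\sum_i\phi(x_i),\tag{1}$$

where $\mathrm{TV}(x)=\|Dx\|_1$ and $(Dx)_i=x_{i+1}-x_i$. When $\phi$ is a multiple of the absolute value, this is the fused lasso [20]. Write $P_\lambda y$ for the solution when $\phi=0$, which is computable in $O(N)$ operations [13]. Bayram, Chen and Selesnick [2], extending [7], showed that if $\phi(t)+\alpha t^2/2$ is convex for some $\alpha<1$, then (1) is solved in two steps.

(i) Compute $\hat z=P_\lambda y$.

(ii) Apply the threshold function of $\phi$ to each sample of $\hat z$.

A non-convex $\phi$ reduces the bias of the second step. The first step still lowers an isolated peak by $2\lambda$, however tall the peak is. The authors of [2] observe this and suggest a non-convex TV term, but expect it to require an iterative algorithm. Later work follows that route. Concave penalties on the differences are handled by majorization-minimization in [19, 17]. Selesnick [18] introduced the Moreau-enhanced penalty

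$$R(x)=\lambda\,\mathrm{TV}(x)-\min_v\Big\{\lambda\,\mathrm{TV}(v)+\tfrac\gamma2\|x-v\|^2\Big\},\qquad 0<\gamma<1,\tag{2}$$

and obtained the minimizer of $\frac12\|y-x\|^2+R(x)$ as the limit of a sequence of TV denoising problems.

Can the bias of TV be removed without giving up a fast exact algorithm? We show that it can. The minimizer for (2) is

$$\hat x=\frac{P_\lambda y-\gamma\,P_{\lambda/\gamma}\,y}{1-\gamma}.\tag{3}$$

This is one case of a result for all scalar penalties, including those that make the cost non-convex. If a sparsity penalty is added to (2), the problem is still solved exactly, by inserting one step between (i) and (ii).

We build on the spectral decomposition for TV, introduced by Gilboa [9] and analyzed in [4, 3], and on Derksen's interpretation of such decompositions as singular values [5]. The decomposition, its orthogonality, the associated filters and, in essence, the condition in Definition 1 come from these works. Lemmas 1 and 2 reprove what we need of them. To our knowledge, the trace inequality and the resulting solutions of non-convex problems are new. The passage from a trace inequality to optimization follows the matrix case [16, 15], which is axiomatized in [10].

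**Outline**

Section 2 constructs the non-convex penalties and solves their denoising problems. Section 3 treats the fused lasso. Section 4 bounds the risk, and Section 5 concludes.

## 2. EXTENSION TO NON-CONVEX TOTAL VARIATION

We work with a seminorm $J(x)=\max_{q\in K}\langle q,x\rangle$, where $K=-K\ne\{0\}$ is a polytope. The subdifferential $\partial J(x)$ is the face of $K$ on which the maximum is attained. In this section $P_ty$ minimizes $\frac12\|y-x\|^2+tJ(x)$, so $x=P_ty$ if and only if $y-x\in t\,\partial J(x)$. We write $\bar x$ for the projection of $x$ onto $\{J=0\}=K^\perp$. For TV, this is the constant signal with the mean of $x$.

**Definition 1.** For a non-empty face $F$ of $K$, let $p_F$ be the point of the affine hull of $F$ nearest to the origin. We call $J$ *tight* if $p_F\in F$ for every $F$.

We will see that TV is tight, and that for tight $J$ every $x$ satisfies

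$$P_tx=\bar x+\sum_{j=1}^n(t_j-t)_+\,h_j\qquad(t\ge0),\tag{4}$$

with $0<t_1<\dots<t_n$ and non-zero orthogonal vectors $h_j$. These are unique, since the $t_j$ are the kinks of the path $t\mapsto P_tx$ and the $h_j$ are its changes of slope. For functions $\psi$ and $f$ on $[0,\infty)$, define

$$J_\psi(x)=\sum_j\|h_j\|^2\,\psi(t_j),\qquad f[x]=\bar x+\sum_jf(t_j)\,h_j.\tag{5}$$

The choice $\psi(t)=t$ gives back $J$. For $J=\|\cdot\|_1$ and $\psi(0)=0$, we get $J_\psi(x)=\sum_i\psi(|x_i|)$. Thus $\mathrm{TV}_\psi$ modifies TV in the same way as the usual non-convex penalties modify the $\ell_1$ norm.

**Proposition 1.** Let $J$ be tight, and let $\psi:[0,\infty)\to[0,\infty)$ be lower semi-continuous with $\psi(0)=0$. For each $t\ge0$, choose any

$$T(t)\in\operatorname*{argmin}_{s\ge0}\ \tfrac12(t-s)^2+\psi(s).\tag{6}$$

(i) For every $y$, the vector $T[y]$ is a global minimizer of $\frac12\|y-x\|^2+J_\psi(x)$.

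(ii) For $\gamma\ge0$, the function $J_\psi(x)+\frac\gamma2\|x\|^2$ is convex if and only if $\psi(t)+\frac\gamma2t^2$ is convex.

(iii) For $J=\mathrm{TV}$, computing $T[y]$ takes $O(N\log N)$ arithmetic operations and comparisons, and fewer than $N$ evaluations of $T$. □

Part (i) has no convexity hypothesis. It covers the log penalty with any weight, the powers $t^p$ with $0<p<1$, and the $\ell_0$ penalty.

### 2.1. Preliminaries

We first check that TV is tight. With the convention $u_0=u_N=0$, we have $(D^Tu)_i=u_{i-1}-u_i$ and

$$\partial\mathrm{TV}(x)=\{D^Tu:\ \|u\|_\infty\le1,\ u_i=\operatorname{sign}(Dx)_i\text{ whenever }(Dx)_i\neq0\}.\tag{7}$$

A *segment* of $x$ is a maximal interval $S=(a,b]$ on which $x$ is constant. The number $c_S=u_a-u_b$ is the same for all $u$ in (7). Let $u^0$ interpolate the prescribed entries of $u$ linearly. Then

$$p(x):=D^Tu^0=\sum_S\frac{c_S}{|S|}\,\mathbf 1_S\tag{8}$$

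belongs to $F=\partial\mathrm{TV}(x)$. It is constant on segments, so $\langle D^Tu,p(x)\rangle$ involves only the prescribed entries of $u$. Hence $p(x)$ is orthogonal to $F-F$, which gives $p_F=p(x)\in F$.

Until Section 2.3, $J$ is tight.

**Lemma 1.** For every face $F$ and every $q\in K$, we have $\langle q,p_F\rangle\le\|p_F\|^2$, with equality if $q\in F$.

*Proof.* The equality holds because $p_F\perp F-F$. If $F=K$, then $p_F=0$ and there is nothing more to prove. Otherwise, the cone generated by $K-F$ is the sum of the cones generated by $G-F$, where $G$ ranges over the faces having $F$ as a facet. It therefore suffices to take $q$ in such a $G$.

The vector $p_G-p_F$ is parallel to $G$ and orthogonal to $F-F$. Both $q$ and $p_G$ lie in $G$, so they lie on the same side of the hyperplane $\operatorname{aff}F$ in $\operatorname{aff}G$. Thus $\langle q-p_F,\,p_G-p_F\rangle\ge0$. Since $p_G\perp q-p_F$, this says that $\langle q-p_F,p_F\rangle\le0$. □

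**Lemma 2.** For every $x$ there are faces $\partial J(x)=F_1\subsetneq\dots\subsetneq F_{n+1}=K$ and numbers $0=t_0<t_1<\dots<t_n$ with the following properties. Put $p_j=p_{F_j}$, $r_j=\|p_j\|^2$ and $h_j=p_j-p_{j+1}$. Then

$$x-\bar x=\sum_{j=1}^n(t_j-t_{j-1})\,p_j=\sum_{j=1}^nt_jh_j,\qquad J(x)=\sum_{j=1}^nt_j\|h_j\|^2.\tag{9}$$

The $h_j$ are non-zero and orthogonal, and $\|h_j\|^2=r_j-r_{j+1}$. Moreover, whenever $0\le s_1\le\dots\le s_n$,

$$P_t\Big(\bar x+\sum_js_jh_j\Big)=\bar x+\sum_j(s_j-t)_+\,h_j.\tag{10}$$

*Proof.* Start from $x^0=x$. Given $x^{j-1}$, set $F_j=\partial J(x^{j-1})$, and stop if $J(x^{j-1})=0$. Otherwise $p_j\ne0$, because $\langle p_j,x^{j-1}\rangle=J(x^{j-1})$.

All points of $F_j$ have inner product $J(x^{j-1})-sr_j$ with $x^{j-1}-sp_j$. This value is the maximum over $K$ for small $s$, and is negative for large $s$. Since $J\ge0$, there is a first $s>0$ at which a vertex $q\notin F_j$ attains the same value. Put $t_j=t_{j-1}+s$ and $x^j=x^{j-1}-sp_j$. Then $F_{j+1}$ contains both $F_j$ and $q$. We have $\langle q,p_j\rangle<r_j$ and $\langle q,p_{j+1}\rangle=r_{j+1}$, so $h_j\neq0$.

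The faces grow strictly, so the process stops at some $x^n\in K^\perp$. As $x-x^n$ lies in the span of $K$, we have $x^n=\bar x$. For $j\le l$, we have $p_j\in F_l$ and hence $\langle p_j,p_l\rangle=r_l$. This gives the orthogonality and the norms of the $h_j$. Step $j$ lowers $J$ by $(t_j-t_{j-1})r_j$, so summation by parts gives (9).

For (10), call the argument on the left $z$ and the right side $z_t$, and put $s_0=0$. If $t\ge s_n$, then $z-z_t=\sum_j(s_j-s_{j-1})p_j\in tK=t\,\partial J(\bar x)$, as required. Otherwise let $l$ be the first index with $s_l>t$. Summation by parts shows that $z-z_t=tq$, where $q$ is a convex combination of $p_1,\dots,p_l$ and so lies in $F_l$. It also shows that $z_t-\bar x$ is a non-negative combination of $p_l,\dots,p_n$. By Lemma 1, $q$ maximizes the inner product with each of $p_l,\dots,p_n$ over $K$. Hence $q\in\partial J(z_t)$. □

Taking $s_j=t_j$ in (10) proves (4). The construction also shows that $\partial J(P_tx)=F_j$ for $t_{j-1}\le t<t_j$.

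### 2.2. Proof of Proposition 1

Define the *singular value function* of $x$ on $[0,\infty)$ by

$$\Lambda_x=\sum_j(t_j-t_{j-1})\,\mathbf 1_{[0,r_j)}.$$

It is the non-increasing step function that equals $t_j$ on an interval of length $\|h_j\|^2$, for each $j$, and vanishes elsewhere. Therefore

$$\|x-\bar x\|^2=\int\Lambda_x^2,\qquad J_\psi(x)=\int\psi(\Lambda_x).$$

Suppose $f$ is non-decreasing with $f(0)=0$. By (10), the decomposition of $f[x]$ is obtained by discarding the $h_j$ with $f(t_j)=0$ and adding together those with equal $f(t_j)$. By orthogonality,

$$\Lambda_{f[x]}=f\circ\Lambda_x.\tag{11}$$

Different signals have different vectors $h_j$, with different norms. The next lemma nevertheless compares them.

**Lemma 3** (trace inequality)**.** For all $x$ and $x'$,

$$\langle x-\bar x,\ x'-\bar x'\rangle\le\int\Lambda_x\Lambda_{x'},\qquad\text{and hence}\qquad\|x-x'\|^2\ge\int(\Lambda_x-\Lambda_{x'})^2.$$

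*Proof.* Use primes for the quantities belonging to $x'$. Both $p_j$ and $p'_l$ lie in $K$. Applying Lemma 1 to each of them gives

$$\langle p_j,p'_l\rangle\le\min(r_j,r'_l)=\int\mathbf 1_{[0,r_j)}\mathbf 1_{[0,r'_l)}.$$

Multiply by $(t_j-t_{j-1})(t'_l-t'_{l-1})$ and sum, using (9). The second inequality follows by expanding $\|(x-\bar x)-(x'-\bar x')\|^2$, which is at most $\|x-x'\|^2$. □

**Lemma 4.** Let $G:[0,\infty)\to[0,\infty)$ be convex, with $G(0)=0$ and right derivative $G'$. Then $J_G$ is convex, and $q=\sum_jG'(t_j)h_j$ is a subgradient of $J_G$ at $x$.

*Proof.* Let $f=G'$ on $(0,\infty)$ and $f(0)=0$. Then $f$ is non-decreasing, and $G(s)-G(t)\ge f(t)(s-t)$ for all $s,t\ge0$. We have $q=f[x]-\bar x$ and $\langle q,x\rangle=\int f(\Lambda_x)\Lambda_x$. By (11) and Lemma 3, every $x'$ satisfies

$$J_G(x')-J_G(x)\ge\int f(\Lambda_x)(\Lambda_{x'}-\Lambda_x)\ge\langle q,x'-x\rangle.$$

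A function with a supporting affine function at every point is convex. □

We can now prove the three parts of Proposition 1.

*Part (i).* We have $T(0)=0$. Adding the optimality inequalities for $T(t)$ and $T(t')$ gives $(t-t')(T(t)-T(t'))\ge0$, so $T$ is non-decreasing. By Lemma 3 and (6), every $x$ satisfies

$$\begin{aligned}\tfrac12\|y-x\|^2+J_\psi(x)&\ge\int\Big[\tfrac12(\Lambda_y-\Lambda_x)^2+\psi(\Lambda_x)\Big]\\&\ge\int\Big[\tfrac12\big(\Lambda_y-T(\Lambda_y)\big)^2+\psi\big(T(\Lambda_y)\big)\Big].\end{aligned}$$

By orthogonality and (11), the last integral is the cost of $T[y]$.

*Part (ii).* With $G(t)=\psi(t)+\frac\gamma2t^2$, the function in question is $J_G(x)+\frac\gamma2\|\bar x\|^2$. If $G$ is convex, so is this function, by Lemma 4. Conversely, take $x\ne0$ with $\bar x=0$. On the ray $tp_1=\sum_jth_j$, $t\ge0$, the function equals $r_1G(t)$, so its convexity forces that of $G$.

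*Part (iii).* The faces $\partial\mathrm{TV}(P_ty)$ grow with $t$. Thus segments only merge, and surviving jumps keep their signs. While a segment $S$ exists, say for $b_S\le t<d_S$, summing the optimality condition over $S$ shows that its value is

$$\operatorname{mean}_S(y)-t\,c_S/|S|.\tag{12}$$

As in [12], keep the meeting times of adjacent segments in a heap. There are fewer than $N$ merges, and each changes at most two other meeting times. All $b_S$ and $d_S$ are therefore found in $O(N\log N)$ operations. Summation by parts and (8) give

$$T[y]=\bar y+\sum_S\big(T(d_S)-T(b_S)\big)\frac{c_S}{|S|}\,\mathbf 1_S.$$

The sum runs over the fewer than $2N$ segments that occur, other than $\{1,\dots,N\}$. It is evaluated in $O(N)$ operations by recording each term at its two endpoints and taking a cumulative sum. □

We record two consequences.

**Corollary 1.** Let $R$ be as in (2). The unique minimizer of $\frac12\|y-x\|^2+R(x)$ is (3), so it is computable in $O(N)$ operations. Formula (3) remains valid if TV is replaced by any tight $J$.

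*Proof.* Put $\mu=\lambda/\gamma$. The inner minimum in (2) is attained at $v=P_\mu x$. Substituting (4) gives $R=J_\psi$, where

$$\psi(t)=\lambda\min(t,\mu)-\tfrac\gamma2\min(t,\mu)^2\tag{13}$$

is the minimax-concave penalty. Its threshold function is the firm threshold [8],

$$T(t)=\frac{(t-\lambda)_+-\gamma(t-\mu)_+}{1-\gamma}.$$

By (4), $T[y]$ equals (3). The cost is strongly convex by Proposition 1(ii). □

**Corollary 2.** Let $J=\mathrm{TV}$ and $\tau>0$. Replace $y$ by its mean on each segment of $P_\tau y$. The result is a global minimizer of

$$\tfrac12\|y-x\|^2+\frac{\tau^2}2\sum_{S\text{ segment of }x}\frac{c_S^2}{|S|}.$$

*Proof.* Take $\psi(t)=\tau^2/2$ for $t>0$. Then $\mathrm{TV}_\psi(x)=\frac{\tau^2}2\|p(x)\|^2$, which is the displayed penalty, and $T$ is the hard threshold at $\tau$. So $T[y]=P_\tau y+\tau\,p(P_\tau y)$. Now use (12). □

Least squares refitting, a common remedy for the bias of TV, thus solves an explicit discontinuous problem exactly.

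### 2.3. The Condition on $J$

Tightness is necessary as well as sufficient for (3).

**Proposition 2.** If $J$ is not tight, then for all $\lambda>0$ and $0<\gamma<1$, the map $y\mapsto\hat x$ in (3) is not monotone. Consequently there is no penalty $R$ for which it minimizes $\frac12\|y-x\|^2+R(x)$ for all $y$.

*Proof.* Let $F=\partial J(x_0)$ be a face with $p=p_F\notin F$. Choose $q$ in the relative interior of $F$ with $\gamma\|q-p\|<\operatorname{dist}(p,F)$. Then $q'=\gamma q+(1-\gamma)p$ lies in $\operatorname{aff}F$ but not in $F$. Let $f$ be its projection onto $F$, and put $d=q'-f\neq0$ and $\mu=\lambda/\gamma$.

Consider $y_\varepsilon=Hx_0+\lambda q+\varepsilon d$, with $H$ large and $\varepsilon\ge0$ small. Since $q+\varepsilon d/\lambda\in F$, we have $P_\lambda y_\varepsilon=Hx_0$. Next, let

$$x'=y_\varepsilon-\mu f=Hx_0-(\mu-\lambda)p+(\mu+\varepsilon)d.$$

For a vertex $v$ of $F$, we have $\langle x',v-f\rangle=(\mu+\varepsilon)\langle d,v-f\rangle\le0$. For the other vertices of $K$, this inner product is negative when $H$ is large. So $f\in\partial J(x')$ and $P_\mu y_\varepsilon=x'$.

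Adding $\varepsilon d$ to the input therefore adds $-\gamma\varepsilon d/(1-\gamma)$ to (3), which violates monotonicity. Any selection of minimizers is monotone, by the argument used above for $T$. □

For $N\ge3$ and $\lambda_1,\lambda_2>0$, the fused lasso norm $J=\lambda_1\mathrm{TV}+\lambda_2\|\cdot\|_1$ is tight if and only if $\lambda_2\ge2\lambda_1$. To see this, suppose first that $\lambda_2\ge2\lambda_1$. Let $p$ equal $\lambda_1p(x)+\lambda_2\operatorname{sign}(x)$ on the support of $x$, and zero elsewhere. Since $\|p(x)\|_\infty\le2$, we have $p\in F=\partial J(x)$. Also $p\perp F-F$, because $p$ is constant on segments and vanishes where $x$ does.

If instead $\lambda_2<2\lambda_1$, let $x$ be $1$ everywhere except for a zero at an interior sample $i$. Every $q\in F=\partial J(x)$ has $q_i\le\lambda_2-2\lambda_1<0$. But the $i$th coordinate direction is parallel to $F$, so $(p_F)_i=0$ and $p_F\notin F$.

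The fused lasso with general weights therefore needs another procedure.

## 3. EXTENSION TO THE FUSED LASSO

From now on $P_t$ is the TV filter. For $\lambda,\gamma>0$ and $\beta\ge0$, consider

$$C(x)=\tfrac12\|y-x\|^2+\lambda\mathrm{TV}(x)+\sum_i\phi(x_i)-\min_v\Big\{\lambda\mathrm{TV}(v)+\beta\|v\|_1+\tfrac\gamma2\|x-v\|^2\Big\}.\tag{14}$$

For $\beta=0$, this is (1) with its TV term replaced by the non-convex penalty (2). For $\phi=\beta|\cdot|$, the penalty is the Moreau enhancement of the whole fused lasso norm.

**Proposition 3.** Let $\phi:\mathbb R\to\mathbb R$ be such that $\phi(t)+\frac\alpha2t^2$ is convex, where $\alpha\geq0$ and $\alpha+\gamma<1$. Put $g(t)=\frac{1-\gamma}2t^2+\phi(t)$, let $g^*$ be its convex conjugate, and let

$$T_\gamma(s)=(g^*)'(s)=\operatorname*{argmin}_t\ \{g(t)-st\}.$$

Then $C$ is strongly convex, and its minimizer $\hat x$ is obtained as follows.

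(i) $\hat z=P_\lambda y$.

(ii) $\displaystyle\hat v=\operatorname*{argmin}_v\ \sum_i\Big[\tfrac\gamma2v_i^2+g^*(\hat z_i-\gamma v_i)+\beta|v_i|\Big]+\lambda\mathrm{TV}(v)$.

(iii) $\hat x_i=T_\gamma(\hat z_i-\gamma\hat v_i)$.

If $\phi$ is piecewise quadratic with a bounded number of pieces, this takes $O(N\log N)$ operations. □

The operation count covers the $\ell_1$, minimax-concave and SCAD penalties. It does not grow as $\alpha+\gamma$ approaches $1$. At $\gamma=0$, steps (i) and (iii) are the procedure of [2].

### 3.1. Proof of Proposition 3

Up to a constant,

$$C(x)=\sum_ig(x_i)+B(x)+\lambda\mathrm{TV}(x)-\langle y,x\rangle,\tag{15}$$

where

$$B(x)=\max_v\Big\{\gamma\langle x,v\rangle-\tfrac\gamma2\|v\|^2-\beta\|v\|_1-\lambda\mathrm{TV}(v)\Big\}.$$

The function $B$ is convex and $g$ is strongly convex, so $C$ is strongly convex. Also, $g^*$ is finite and differentiable, and $T_\gamma$ is non-decreasing.

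The problem in step (ii) is strongly convex. With $\hat x$ defined by step (iii), its optimality condition is

$$\gamma\hat x=\gamma\hat v+\beta s+\lambda D^Tu,\tag{16}$$

where $s\in\partial\|\cdot\|_1(\hat v)$ and $u$ is as in (7) for $\hat v$. This is also the condition for $\hat v$ to attain the maximum defining $B(\hat x)$. Hence $\gamma\hat v\in\partial B(\hat x)$.

We now compare jumps, as is done for the two step procedure in [7, 2, 21]. If $\hat v_i<\hat v_{i+1}$, then $s_i\le s_{i+1}$ and $u_i=1$. The latter gives $(D^Tu)_i\le0\le(D^Tu)_{i+1}$, so (16) yields $\hat x_i<\hat x_{i+1}$. Symmetrically, $\hat v_i>\hat v_{i+1}$ implies $\hat x_i>\hat x_{i+1}$.

Suppose that $\hat x_i<\hat x_{i+1}$. By the last implication, $\hat v_i\le\hat v_{i+1}$. Since $T_\gamma$ is non-decreasing, step (iii) gives

$$\hat z_{i+1}-\hat z_i>\gamma(\hat v_{i+1}-\hat v_i)\ge0.$$

Downward jumps are treated in the same way. Thus each jump of $\hat x$ is a jump of $\hat z$ with the same sign, and (7) gives

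$$y-\hat z\in\lambda\,\partial\mathrm{TV}(\hat z)\subseteq\lambda\,\partial\mathrm{TV}(\hat x).$$

Finally, $\hat z_i-\gamma\hat v_i\in\partial g(\hat x_i)$ by step (iii). Adding subgradients of the four terms in (15), we obtain

$$0=(\hat z-\gamma\hat v)+\gamma\hat v+(y-\hat z)-y\in\partial C(\hat x).$$

For the operation count we use [14, Sec. 4.2]: if each $f_i$ is convex and piecewise quadratic with $O(1)$ breakpoints, then $\sum_if_i(v_i)+\lambda\mathrm{TV}(v)$ can be minimized exactly in $O(N\log N)$ operations. This applies to step (ii), because $g^*$ has this form when $g$ does. The other two steps take $O(N)$ operations. □

### 3.2. The Need for the Middle Step

One might hope to apply a non-convex TV filter and then simply threshold. This fails for every such filter with a strongly convex cost, which makes the corresponding remark in [2] precise. Let $\mathrm{ST}_\tau$ denote soft thresholding.

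**Proposition 4.** Let $R:\mathbb R^N\to\mathbb R$ be unchanged by the addition of constant signals, and let $R+\frac\gamma2\|\cdot\|^2$ be convex for some $\gamma<1$. Let $Q(y)$ minimize $\frac12\|y-x\|^2+R(x)$. If $\mathrm{ST}_\tau(Q(y))$ minimizes $\frac12\|y-x\|^2+R(x)+\tau\|x\|_1$ for all $y$ and all $\tau>0$, then $R$ is convex.

*Proof.* The maps $Q$ and $\mathrm{ST}_\tau\circ Q$ are gradients of conjugates of strongly convex functions. So they are Lipschitz and have symmetric Jacobians almost everywhere. We also have $Q(y+c\mathbf 1)=Q(y)+c\mathbf 1$. Hence, at almost every $y$, the Jacobian $A$ of $Q$ and the Jacobians of all the maps $\mathrm{ST}_\tau(Q(\cdot)+c\mathbf 1)$ with rational $c,\tau$ exist and are symmetric.

A Lipschitz function has zero gradient almost everywhere on its zero set. We may therefore also assume that rows $i$ and $j$ of $A$ coincide whenever $Q_i(y)=Q_j(y)$.

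If $Q_i(y)<Q_j(y)$, choose rational $c,\tau$ with $|Q_i(y)+c|<\tau<Q_j(y)+c$. In the Jacobian of the thresholded map, row $i$ is zero and row $j$ is row $j$ of $A$. Symmetry gives $A_{ji}=A_{ij}=0$.

So $A$ is block diagonal and symmetric, has equal rows within each block, and satisfies $A\mathbf 1=\mathbf 1$. It averages over the blocks, and its norm is $1$. Thus $Q=\nabla(R+\frac12\|\cdot\|^2)^*$ is $1$-Lipschitz. Equivalently, $R+\frac12\|\cdot\|^2$ is strongly convex with modulus $1$, which means that $R$ is convex. □

## 4. BIAS AND RISK

Let $y=\theta+w$ with $w\sim\mathcal N(0,\sigma^2I)$, and let $\hat x$ minimize

$$\tfrac12\|y-x\|^2+\mathrm{TV}_\psi(x)+\sum_i\phi(x_i).$$

Assume that $\psi\ge0$ is continuously differentiable, with $\psi(0)=0$ and $\psi'(0)=\lambda$. Assume also that $\psi(t)+\frac\gamma2t^2$ and $\phi(t)+\frac\alpha2t^2$ are convex, with $\alpha,\gamma\ge0$ and $\kappa=1-\alpha-\gamma>0$. Below, $\phi'$ is any number between the one-sided derivatives of $\phi$, and $t_j,h_j$ belong to $\theta$.

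**Proposition 5.** If $\theta$ has at most $k$ jumps, $1\le k\le N$, and $\lambda\ge12\sigma\sqrt{\lceil N/k\rceil}$, then

$$\kappa\sqrt{\mathbb E\|\hat x-\theta\|^2}\le7\sigma\sqrt{k\log\frac{eN}k}+\Big(\sum_j\|h_j\|^2\psi'(t_j)^2\Big)^{1/2}+\Big(\sum_i\phi'(\theta_i)^2\Big)^{1/2}.\tag{17}$$

*Proof.* As in the analysis of ordinary TV in [11], we look for a subgradient close to the noise. The function $G(t)=\psi(t)+\frac\gamma2t^2-\lambda t$ satisfies the hypotheses of Lemma 4, and

$$\mathrm{TV}_\psi(x)=\lambda\mathrm{TV}(x)+\mathrm{TV}_G(x)-\tfrac\gamma2\|x-\bar x\|^2.$$

The cost is therefore strongly convex with modulus $\kappa$. Recall that $\sum_jh_j=p(\theta)$. For each $q\in\partial\mathrm{TV}(\theta)$, the cost has at $\theta$ the subgradient

$$\xi=\lambda\big(q-p(\theta)\big)-w+\sum_j\psi'(t_j)h_j+\phi'(\theta),$$

and $\kappa\|\hat x-\theta\|\le\|\xi\|$. It remains to choose $q$.

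Cut $\{1,\dots,N\}$ at the jumps of $\theta$ and at the multiples of $\lceil N/k\rceil$. This gives at most $2k$ pieces. Let $u^0$ be as in (8) for $\theta$. On a piece $(a,b]$ of length $L$, consider the vectors $(V_{i-1}-V_i)_{a<i\le b}$ with

$$V_a=V_b=0,\qquad|\lambda u_i^0+V_i|\le\lambda.\tag{18}$$

By (7), joining one such vector from each piece gives a vector $\lambda(q-p(\theta))$ with $q\in\partial\mathrm{TV}(\theta)$. Let $\delta$ be the distance from $w$, restricted to the piece, to this set of vectors. We claim that $\mathbb E\delta^2\le24\sigma^2\log(eL)$. This is clear for $L=1$.

For $L\ge2$, let $W_i=w_{a+1}+\dots+w_i$, and split the piece at $a+\lfloor L/2\rfloor$. On each half, let $M$ be the greatest convex minorant of $W$ if $u^0\ge0$ at the outer endpoint of that half, and the least concave majorant otherwise. Put $V=M-W$. It vanishes at the endpoints of both halves, and $|V|\le2\max|W|$.

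On a half of the first kind, $V\le0$. Also $u^0\ge-2/3$ there, because $u^0$ is affine on the piece and the half has length at most $2L/3$. The other kind is symmetric. So (18) holds on the event $\mathcal E=\{\max|W|\le\lambda/6\}$. By Kolmogorov's inequality, $\mathbb P(\mathcal E^c)\le36\sigma^2L/\lambda^2\le1/4$.

On $\mathcal E$, we have $\delta^2\le\sum_i(M_i-M_{i-1})^2$. On a half of length $\ell$, these increments are the monotone least squares fit to $w$. Its expected squared norm is $\sigma^2\sum_{m\le\ell}1/m$ by [1], which is at most $\sigma^2\log(eL)$. Since $\delta$ is a $1$-Lipschitz function of $w$, the Gaussian Poincaré inequality gives $\operatorname{Var}\delta\le\sigma^2$. Writing $\delta=\delta\mathbf 1_{\mathcal E}+(\mathbb E\delta)\mathbf 1_{\mathcal E^c}+(\delta-\mathbb E\delta)\mathbf 1_{\mathcal E^c}$, we get

$$\sqrt{\mathbb E\delta^2}\le\sigma\sqrt{2\log(eL)}+\tfrac12\sqrt{\mathbb E\delta^2}+\sigma.$$

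This proves the claim, as $4(\sqrt2+1)^2<24$. By concavity of the logarithm, the sum over the pieces is at most $48\sigma^2k\log(eN/k)$, and (17) follows. □

For ordinary TV, the middle term of (17) is $\lambda(\sum_Sc_S^2/|S|)^{1/2}$. It is large when $\theta$ has a short peak, whatever its height. For the penalty (13), it vanishes once $t_1\ge\lambda/\gamma$. By (12), this holds if every jump, of size $\Delta$ between segments $S$ and $S'$, satisfies

$$|\Delta|\min(|S|,|S'|)\ge4\lambda/\gamma.$$

If $\phi$ is minimax-concave too, the last term vanishes once the non-zero values of $\theta$ lie where $\phi$ is flat.

**Example.** Let $N\ge8$. Let $\theta$ equal $H$ on the first $\lfloor N/2\rfloor$ samples and at sample $N-1$, and zero elsewhere. Take both penalties minimax-concave, with $\alpha=\gamma=1/3$ and $\lambda=12\sigma\sqrt N$. By (17), the estimate of Proposition 3 with $\beta=0$ has risk $O(\sigma^2\log N)$ for all large $H$.

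Now consider the estimate (1) of [2], with any $\lambda>0$ and any admissible even $\phi$ that is concave and non-decreasing on $[0,\infty)$. For fixed $w$, the vector $P_\lambda y-\theta$ is bounded and piecewise affine in $H$, so it equals a fixed vector $e$ for large $H$. As $H\to\infty$, thresholding subtracts a constant $c\ge0$ from the large samples.

The error at the isolated sample tends to $w_{N-1}-2\lambda-c$. On a block of $\ell=\lceil16\lambda^2/\sigma^2\rceil$ plateau samples, the sums of $e$ and $w$ differ by at most $2\lambda$. The sum of $e$ therefore has standard deviation at least $\sigma\sqrt\ell/2$, and the block contributes at least $\sigma^2/4$ to the limiting risk. By Fatou's lemma,

$$\liminf_{H\to\infty}\mathbb E\|\hat x-\theta\|^2\ge4\lambda^2+\frac{\sigma^2}4\Big\lfloor\frac N{2\ell}\Big\rfloor.$$

For every $\lambda$, this is at least a constant times $\sigma^2\sqrt N$. The same trade-off underlies the lower bound for TV denoising in [6]. On these signals, the non-convex TV term reduces the risk from order $\sigma^2\sqrt N$ to $O(\sigma^2\log N)$.

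## 5. CONCLUSION

Applying a scalar penalty to the TV singular values of a signal gives a non-convex TV whose denoising problem is solved globally by scalar thresholding. The Moreau-enhanced penalty belongs to this family and needs only two TV filters. Combined with a piecewise quadratic non-convex sparsity penalty, it gives a fused lasso that is solved exactly in $O(N\log N)$ operations, and whose bias terms vanish on large features.

Our algorithms do not cover the separable difference penalties of [19, 17]. We also do not know a direct algorithm that combines a general $\mathrm{TV}_\psi$ with a separate sparsity penalty. The gain in risk shown here concerns large features, and we make no claim of minimax optimality over all amplitudes.
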